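# Uniformly Instance-Optimal Classifier-Based Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study power-one tests that observe a data stream through an $(L+1)$-class classifier trained offline. Under a separability condition, Hsu and Shekhar gave a level-$\alpha$ test with expected stopping time $O(\Delta^{-2}\log(1/(\alpha\Delta)))$, where $\Delta$ is the classifier's gap, and left general optimality open. We construct a tuning-free test whose expected stopping time is at most
$$\Big(1+\varepsilon+C_\varepsilon\frac{\log\log(16T^*)}{\log(1/\alpha)}\Big)T^*\qquad\text{for every }\varepsilon>0 .$$
Here $T^*$ is the least expected stopping time of a level-$\alpha$ test that is told the classifier's output distribution up to a relabeling of the alternative classes. The constant $C_\varepsilon$ depends only on $\varepsilon$, so the bound holds for every number of classes and every separable instance. The order of the iterated-logarithm term cannot be improved. On some instances, every test that thresholds a nonnegative supermartingale is slower than ours by a factor of order $\log L/\log\log L$.

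## 1 Introduction

A power-one test [2] monitors a stream and stops only to reject the null. Hsu and Shekhar [1] study such tests when the null $P_0$ and the alternatives $P_1,\dots,P_L$ are known only through offline samples. They train a classifier and assume that, under each $P_\theta$, its most likely output is $\theta$. The null then says that label $0$ is the mode of the predicted labels.

Their test bets on the currently most frequent label against label $0$. Their main result [1, Theorem 3.2] bounds its expected stopping time by $O(\Delta^{-2}\log(1/(\alpha\Delta)))$, and its proof carries an additive term linear in $L$. Optimality beyond particular instances is left open [1, Remark 3.5].

For a fixed label distribution $p$, the general theory of power-one tests gives the optimal time $(1+o(1))\log(1/\alpha)/I(p)$ as $\alpha\to0$, where $I(p)$ is the relative entropy from $p$ to the null [3, 4, 5]. For fixed $\alpha$ and a vanishing gap, an iterated logarithm appears [3, 6, 7]. Work on mode estimation and certification [8, 9] addresses the reverse task of confirming that a label is the mode. These results do not determine the optimal time when $L$ is large. In that case the classical formula can be too small by a factor of order $\log L$, and the answer depends on the whole histogram of $p$ (Proposition 3.5).

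| | Expected stopping time | Range |
|---|---|---|
| Hsu and Shekhar [1] | $O(\Delta^{-2}\log(1/(\alpha\Delta))+L)$ | all instances |
| General theory [3, 4, 5] | optimal, with leading constant one | $L$ and $p$ fixed, $\alpha\to0$ |
| This paper | optimal, with leading constant one | all $L,p$ with $\log\log T^*=o(\log(1/\alpha))$ |
| This paper | best possible order of the ratio to $T^*$ | all instances |

*Table 1: Guarantees for testing that label $0$ is the mode. In the last two rows the benchmark is $T^*$.*

Our test rejects when no null Poisson mixture explains both the histogram of the label counts and the few extreme counts. The analysis never computes $T^*$. It turns any explanation that our test accepts into a lower bound for all tests that use slightly fewer samples.

Several ingredients come from earlier work.

- Oracles that know a distribution up to relabeling are used by Valiant and Valiant [10], who also fit histograms by mixtures.
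- Blanc, Canonne and Waingarten [11] use such an oracle for sequential uniformity testing, together with interval tests for Poisson mixtures. Their null is a single distribution and their guarantee allows polylogarithmic losses.
- Our proof uses local moment matching [12], optimality conditions for mixtures in the style of Lindsay [13], a theorem of Han and Niles-Weed [14], and Mineka's coupling [15].

The main new step shows that a loose fit to the histogram becomes a statistically undetectable one after discarding an arbitrarily small fraction of the data.

**Organization.** Section 2 defines the problem and the benchmark. Section 3 presents the test and its guarantees, and Section 4 gives two direct extensions. All proofs are in the appendices.

## 2 Problem Formulation

Let $g:\mathcal X\to\{0,\dots,L\}$ be a classifier trained on offline samples from $P_0,\dots,P_L$. As in [1, Section 3.1], we condition on those samples, so $g$ is fixed. The stream is i.i.d. from an unknown $P_\theta$, and the test sees its predicted labels, whose law is $p_\theta[j]=P_\theta(g(X)=j)$. *Separability* means that $\theta$ is the unique mode of $p_\theta$ for each $\theta$. We test $H_0:\theta=0$ against $H_1:\theta\in[L]=\{1,\dots,L\}$.

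A test is a possibly randomized stopping time of the label sequence. It has *level* $\alpha$ if $\mathbb P_q(\tau<\infty)\le\alpha$ for every label distribution $q$ in
$$\mathcal N=\{q:\ q[0]\ge q[j]\text{ for all }j\in[L]\}.$$
Allowing ties in $\mathcal N$ adds no requirement, because $\mathbb P_q(\tau\le n)$ is continuous in $q$.

Throughout, $\alpha\le1/2$ and $\ell=\log(1/\alpha)$. For $p\notin\mathcal N$ we write $a=p[0]$, $b=\max_jp[j]$ and $\Delta=b-a$. The symbols $C$ and $c_0$ denote positive universal constants. The benchmark is
$$T^*(p,\alpha)=\inf_{\tau'\text{ of level }\alpha}\ \frac1{L!}\sum_{\sigma}\mathbb E_{p\circ\sigma}[\tau'],$$
where $\sigma$ ranges over the permutations of the labels that fix $0$.

**Remark 2.1 (The benchmark).** The competitor $\tau'$ may be designed for the exact values of $L$, $p[0]$ and the multiset $\{p[1],\dots,p[L]\}$. It lacks only the names of the alternative labels. Any stopping-time guarantee that is invariant under relabeling, such as that of [1], is therefore at least $T^*$. Running $r$ independent copies of a test in succession gives
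$$T^*(p,\alpha^r)\le r\,T^*(p,\alpha),\qquad r=1,2,\dots\tag{1}$$

## 3 Main Results

Section 3.1 describes the test and compares it with $T^*$. Section 3.2 studies the size of $T^*$ and the limits of other tests.

### 3.1 The stopping rule and its analysis

Write $\mathrm{Po}_\mu$ for the Poisson law with mean $\mu$. For a finite measure $G$ on $[0,\infty)$, let $\rho_G=\int\mathrm{Po}_\mu\,G(d\mu)$. Define
$$d(x,\mu)=x\log(x/\mu)-x+\mu,\qquad d_-(x,\mu)=d(\min\{x,\mu\},\mu),$$
with $d(0,\mu)=\mu$.

#### 3.1.1 Proposed stopping rule

The test reads one label at each arrival of an auxiliary unit-rate Poisson clock. Check $k\ge1$ takes place at clock time $t_k=e^{\sqrt k}$ and uses $\ell_k=\log(4k^2/\alpha)$. At that check, let $Y_j$ be the number of occurrences of label $j$ so far, and let
$$V(I)=\#\{j\in[L]:Y_j\in I\}.$$

An *explanation* is a number $c\ge0$ together with a finite measure $G$ on $[0,c]$ that satisfies two conditions. First, for every bounded or unbounded interval $I$ of positive integers,
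$$\big|\sqrt{V(I)}-\sqrt{\rho_G(I)}\big|\le2+\sqrt{\ell_k+\log(18t_k^2)}.\tag{2}$$
Second, with $S(y)=\log^+\!\big(1/(\ell_k\,\rho_G([y,\infty)))\big)$,
$$d_-(Y_0,c)+\sum_{j\in[L]:\,Y_j\ge1}S(Y_j)\le\ell_k+2\log\ell_k+4.\tag{3}$$
The test rejects at the first check that has no explanation, and $\tau$ is the number of labels read by then.

Here $c$ stands for the mean count of label $0$, and $G$ for the mean counts of the other labels. Condition (2) asks for a loose fit to the histogram. Condition (3) adds up the evidence from a low count of label $0$ and from unusually high counts of other labels. For fixed $c$, both conditions are convex in $G$. The test needs no input other than $\alpha$.

#### 3.1.2 Theoretical analysis of the test

**Theorem 3.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds for all $L\ge1$ and $\alpha\le1/2$.*

*Under $H_0$: for every $q\in\mathcal N$, $\ \mathbb P_q(\tau<\infty)\le\alpha$.*

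*Under $H_1$: for every $p\notin\mathcal N$, $\ \mathbb P_p(\tau<\infty)=1$ and, with $T^*=T^*(p,\alpha)$,*
$$T^*\le\mathbb E_p[\tau]\le\Big(1+\varepsilon+C_\varepsilon\frac{\log\log(16T^*)}{\log(1/\alpha)}\Big)T^*.$$

The proof is in Appendix B. It does not give an explicit value of $C_\varepsilon$. Since the test does not depend on $\varepsilon$, the theorem has the following consequences, proved in Appendix C.

**Corollary 3.2.**

1. *Along any sequence of instances with $\log\log(16/\Delta)=o(\log(1/\alpha))$, however fast $L$ grows, $\mathbb E_p[\tau]/T^*(p,\alpha)\to1$.*
2. *For all instances, $\mathbb E_p[\tau]\le C\Delta^{-2}\big(\log(1/\alpha)+\log\log(16/\Delta)\big)$.*
3. *For fixed $p$ and $\alpha\to0$, $\mathbb E_p[\tau]\sim\log(1/\alpha)/I(p)$, where $I(p)=\min_{q\in\mathcal N}\mathrm{KL}(p\|q)$. No level-$\alpha$ test has a smaller leading constant, even if it knows $p$.*

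Part 2 replaces the $\log(1/\Delta)$ of [1] by an iterated logarithm and removes the dependence on $L$. Part 3 recovers the known pointwise rate as a special case.

### 3.2 Role of the gap and the number of classes

We first locate $T^*$ between two explicit quantities.

**Proposition 3.3 (Size of the benchmark).** *For every $p\notin\mathcal N$,*
$$\frac{b\,\ell}{\Delta^2}\le T^*(p,\alpha)\le C\,\frac{b\,(\ell+\log\min\{L,1/b\})}{\Delta^2}.$$

The next result is a version of Farrell's lower bound [6]. It shows that the correction term in Theorem 3.1 has the right order.

**Proposition 3.4 (The iterated logarithm is necessary).** *For every $L$, every $\alpha\le1/2$ and every level-$\alpha$ test $\tau'$, there are alternatives $p$ with a unique mode and arbitrarily large $T^*=T^*(p,\alpha)$ such that*
$$\mathbb E_p[\tau']\ge c_0\,\frac{\log\log(16T^*)}{\log(1/\alpha)}\,T^*.$$

Finally, we compare our test with betting. A *betting test* stops when $W_n\ge1/\alpha$, where $W$ is a nonnegative supermartingale in the label filtration under every null, with $W_0\le1$. The test of [1] has this form. Let $p^{(m)}$ be proportional to the vector with weight $3$ on label $1$, weight $2$ on labels $2,\dots,m$, and weight $1$ on all other labels, including $0$.

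**Proposition 3.5 (The histogram matters).** *For large $L$, every $\alpha\le1/2$ and $m=\lceil L^{3/4}\rceil$:*

1. *$T^*(p^{(1)},\alpha)\ge c_0L\log L$, although $\ell/I(p^{(1)})\le CL\ell$.*
2. *$T^*(p^{(m)},\alpha)\le CL\ell$, and $\mathbb E_{p^{(m)}}[\tau]\le CL(\ell+\log\log L)$.*
3. *Every betting test has expected stopping time at least $c_0L\log L$ on some relabeling of $p^{(m)}$.*

At a fixed level, the two instances attain opposite ends of Proposition 3.3, although $a$, $b$ and $\Delta$ are of order $1/L$ in both. Part 3 uses the fact that supermartingales remain valid against adaptively varying nulls, the obstruction studied in [16]. The three propositions are proved in Appendices C to E.

## 4 Extensions

**Training-testing mismatch.** Theorem 3.1 involves only the law of the predicted labels on the stream. Under a distribution shift, the level is preserved as long as $0$ remains a mode under the null. The stopping-time bound then holds with the benchmark of the shifted alternative, provided that $0$ is not a mode of that alternative.

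**Sequential change detection.** Start a copy of $\tau$ at every observation, each with its own clock, and raise an alarm when any copy stops. By Lorden's reduction [17, Theorem 2], the mean time to a false alarm is at least $1/\alpha$. The worst-case expected delay after a change to $P_\theta$ is at most $\mathbb E_{p_\theta}[\tau]$. Corollary 3.2(2) therefore also improves the delay bound of [1].

## 5 Conclusion and Future Work

A single test matches the relabeling oracle with leading constant one, uniformly in the number of classes, up to an iterated-logarithm term of unavoidable order. The result is theoretical: we have not optimized lower-order terms or run experiments. It would be useful to find the best dependence of $C_\varepsilon$ on $\varepsilon$. Another question is how much can be gained by using the offline data to learn which labels are confused with which. That information lies outside our benchmark.

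## Appendix A Additional Background

For finite measures $A,B$ on the integers, let $|A|$ be the total mass and let $H^2(A,B)=\sum_x(\sqrt{A(x)}-\sqrt{B(x)})^2$. The quantity $H^2$ is jointly subadditive and contracts under sub-Markov kernels. It also satisfies
$$B\le2A+2(\sqrt A-\sqrt B)^2,\qquad |A|\,H^2\big(A/|A|,B/|B|\big)\le4H^2(A,B).\tag{4}$$

**Fact A.1 (Poisson estimates).**

(a) If $X$ is Poisson, or a sum of independent Bernoulli variables, with mean $\mu$, then its tail beyond $x$ on either side of $\mu$ is at most $e^{-d(x,\mu)}$. Also $d(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$.

(b) For an integer $y\ge\mu>0$, $\ \mathrm{Po}_\mu([y,\infty))\ge c_0e^{-d(y,\mu)}/(1+\sqrt y-\sqrt\mu)$.

(c) On $x>\xi>0$, $\ d(x,\xi)$ increases in $x$ and $d(x,\xi)/(\sqrt x-\sqrt\xi)^3$ decreases in $x$.

(d) $\sqrt{d_-(x,c)}$ is $3$-Lipschitz in each of $\sqrt x$ and $\sqrt c$.

*Proof.* Part (a) is the Chernoff bound and a standard inequality. For (b), sum the identity $\mathrm{Po}_\mu(y+i)=e^{-d(y,\mu)}(\mu/y)^i\,\mathrm{Po}_y(y+i)$ over $0\le i\le\sqrt y$. On this range $\mathrm{Po}_y(y+i)\ge c_0/\sqrt y$, and $1-\mu/y\le2(\sqrt y-\sqrt\mu)/\sqrt y$.

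For (c) and (d), use homogeneity and put $\psi(z)=d(z^2,1)$. The function $3\psi-(z-1)\psi'$ vanishes with its derivative at $1$, and its second derivative is $4\log z+4/z>0$ for $z\ge1$. This gives (c). On $(0,1)$ we have $\sqrt\psi\le1$ and $|(\sqrt\psi)'|=2|z\log z|/\sqrt\psi\le2$. This gives (d). ∎

**Fact A.2 (Histogram bands).** Let the $Y_j$ be independent Poisson variables with total mean at most $t$, where $t\ge1$, and let $\rho=\mathbb EV$. With probability at least $1-18t^2e^{-z^2}$, all intervals $I$ of positive integers satisfy $|\sqrt{V(I)}-\sqrt{\rho(I)}|\le z+2$.

*Proof.* Since $\rho([1,\infty))\le t$, the positive integers split greedily into at most $2t+1$ intervals, each a singleton or of mass at most $1$. Apply Fact A.1(a) to all unions of consecutive parts. Every interval lies between two such unions whose masses differ by at most $2$. ∎

**Fact A.3 (Descartes–Laguerre rule [18]).** A nonzero finite sum $x\mapsto\sum_ia_i\mu_i^x$ with $0<\mu_1<\mu_2<\cdots$ has at most as many real zeros as $(a_i)$ has sign changes. A nonzero entire power series with real coefficients has at most as many positive zeros, with multiplicity, as its coefficients have sign changes.

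**Fact A.4 ([14, Theorem 1.2]).** Suppose $m$ laws have pairwise $\chi^2$-divergences at most $D\le1/2$. Draw once from each, independently, and shuffle uniformly. The $\chi^2$-divergence of the result from $m$ i.i.d. draws from the average law is at most $20D^2$.

## Appendix B Proof of Theorem 3.1

**Under $H_0$.** At check $k$, take $c=t_kq[0]$ and let $G$ be the counting measure of the means $t_kq[j]$, $j\in[L]$. The counts are independent Poisson variables. By Fact A.2, condition (2) fails with probability at most $e^{-\ell_k}$.

Put $\gamma=1-1/\ell_k$. Fact A.1(a) gives $\mathbb E\,e^{\gamma d_-(Y_0,c)}\le\ell_k$. For each $v>0$, the expected number of $j\in[L]$ with $Y_j\ge1$ and $\rho_G([Y_j,\infty))\le v$ is at most $v$. Hence
$$\mathbb E\prod_{j:\,Y_j\ge1}e^{\gamma S(Y_j)}\le\exp\int_0^{1/\ell_k}\big((\ell_kv)^{-\gamma}-1\big)\,dv\le e .$$
Since $\ell_k\ge2$, we have $\gamma(\ell_k+2\log\ell_k+4)\ge\ell_k+\log\ell_k+1$. By Markov's inequality, (3) fails with probability at most $e^{-\ell_k}$. The level is therefore at most $2\sum_ke^{-\ell_k}\le\alpha$.

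**Under $H_1$.** The lower bound holds because $\tau$ has level $\alpha$ and is invariant under relabeling. The upper bound rests on the following lemma.

**Lemma B.1.** *For each $K\in(1,2]$ there is $A=A(K)$ with the following property. If $k\ge A$, $\lambda\ge\max\{\ell_k,A\log k\}$ and $t_k>K^2\,T^*(p,e^{-\lambda/\sqrt K})$, then under $p$ check $k$ has an explanation with probability at most $\lambda^{-2}$.*

Assume $\varepsilon\le1$ and set $K^3=1+\varepsilon$. Write $T=T^*(p,\alpha)$ and $B=\log\log(16T)$. Proposition 3.3, whose proof is independent of this appendix, gives $\ell\le T<\infty$.

Let $r_k$ be the largest integer with $K^2r_kT<t_k$. Suppose $r_k\ge1$, and take $\lambda=\sqrt K\,r_k\ell$. By (1), the last hypothesis of Lemma B.1 holds. Moreover $r_k\ell\le t_k\le8r_kT$, so $\log k\le2B+2\log r_k$. The other hypotheses therefore hold once $r_k\ell\ge A'B$, for a constant $A'=A'(K)$. We also take $A'$ large enough that consecutive check times have ratio at most $K$ in this range.

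Let $r_0=\lceil A'B/\ell\rceil$. For each integer $r\ge r_0$, some check lies in $(K^2rT,K^3rT]$. The clock time of rejection thus exceeds $K^3rT$ with probability at most $(r\ell)^{-2}$. By Wald's identity, its mean equals $\mathbb E_p[\tau]$. Hence
$$\mathbb E_p[\tau]\le K^3T\Big(r_0+\sum_{r\ge r_0}(r\ell)^{-2}\Big)\le(1+\varepsilon)\,T\Big(1+\frac{A'B}{\ell}+\frac2{\ell^2}\Big).$$
Since $B$ and $\ell$ are bounded below, the theorem follows. ∎

### B.1 Proof of Lemma B.1

Suppose the lemma fails for some $K$. Then there is a sequence of counterexamples with $k\to\infty$ and $\lambda/\log k\to\infty$. Put $n=t_k/K$. We will show that
$$T^*(p,e^{-\lambda/\sqrt K})\ge(1-o(1))\,n,\tag{5}$$
which is a contradiction. All limits refer to this sequence, and all estimates are uniform over labels.

**Parameters.** Set
$$Q=(\lambda+k)^2,\quad\omega=\frac\lambda{\log Q},\quad R=\lceil\sqrt\omega\rceil,\quad u^2=\lambda\omega^{-1/4},\quad\delta=e^{-u\sqrt{\log Q}},\quad s=\frac{\sqrt K-1}9.$$
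Then $\omega\to\infty$. The quantities $\log Q$, $\lambda/R$ and $\log(1/\delta)$ are $o(u^2)$, while $u^2$ and $R\log Q$ are $o(\lambda)$.

Call a quantity *polynomial* if it is at most $Q^{O(1)}$. Call it *negligible* if it is eventually below every fixed power of $1/Q$. For example, $\delta$ is negligible. For measures, write $A\prec B$ if $A$ is at most a negligible multiple of $B$ plus a measure of negligible mass.

**Fixing an explanation.** Let $\mu_j=np[j]$, so that $Y_j\sim\mathrm{Po}_{K\mu_j}$. Let $\nu$ be the counting measure of $\mu_1,\dots,\mu_L$, and write $\rho^K_A=\int\mathrm{Po}_{K\mu}\,A(d\mu)$.

By Facts A.1(a) and A.2, the following two statements hold together with probability at least $1-1/Q$. First, $|\sqrt{V(I)}-\sqrt{\rho^K_\nu(I)}|\le\sqrt Q$ for all intervals of positive integers. Second,
$$\big|\sqrt{Y_j/K}-\sqrt{\mu_j}\big|\le2\sqrt{\log Q}\tag{6}$$
for $j=0$ and for the $\min\{R,L\}$ labels of $[L]$ with the largest means.

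Since $1/Q\le\lambda^{-2}$, some outcome with these properties has an explanation. Fix this outcome, so that the $Y_j$ are now constants. Rescaling the explanation by $1/K$ gives a measure $G$ on $[0,c]$ with
$$\big|\sqrt{\rho^K_\nu(I)}-\sqrt{\rho^K_G(I)}\big|\le2\sqrt Q,\tag{7}$$
$$K\,d_-(Y_0/K,c)+\sum_{j\in[L]:\,Y_j\ge1}S(Y_j)\le(1+o(1))\lambda.\tag{8}$$

**Groups of labels.** Put
$$c_i=(\sqrt c+iu)^2\ \ (i=1,2),\qquad\mu_-=\max\{e^{-Q},(\sqrt c-Q)_+^2\},\qquad\mu_+=(\sqrt c+Q)^2.$$
Among the labels of $[L]$ with $\mu_j>c_1$, let $J$ consist of the $R$ with the largest means, or all of them if there are fewer. Let $\nu'$ be the counting measure of the means $\mu_j\ge\mu_-$ with $j\in[L]\setminus J$. Split it as $\nu_{\rm lo}+\nu_{\rm up}$, according to whether $\mu\le c_1$ or $\mu>c_1$.

Define the increasing weight
$$w(\mu)=\mathrm{Po}_{s\mu}\big([\lfloor sc_2\rfloor,\infty)\big).$$
It is negligible on $[0,c_1]$, and $w(c_2)\ge1/3$ by the central limit theorem. Fact A.1(b,c) gives
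$$\log(1/w(\xi))\le(8s+o(1))\,d(\mu,\xi)\qquad\text{for }\xi\in[\mu_-,c],\ \mu>c_1.\tag{9}$$

We use four lemmas, proved in Appendix B.2. The first simplifies $G$ and converts the interval bounds into a Hellinger bound.

**Lemma B.2.** *There is a measure $G'$ on $[\mu_-,c]$ with polynomially many atoms such that:*

1. *For each $j\in[L]$ with $Y_j/K\ge(\sqrt c+u/2)^2$, some atom $\xi$ of $G'$, of mass $M$, satisfies $K\,d(Y_j/K,\xi)-\log M\le S(Y_j)+O(\log Q)$.*
2. *$|G'|$ and $|\nu'|$ are at most $e^{2Q}$. For $j\in[L]$, both $\mu_j$ and $Y_j/K$ are at most $\mu_+$.*
3. *$H(\rho_{w^r\nu'},\rho_{w^rG'})$ is polynomial for $r=1,2$.*

The second says that, at the smaller sample size $n$, the large labels outside $J$ are hidden among the others.

**Lemma B.3.** *$\rho_{\nu_{\rm up}}\prec\rho_{w\nu'}$.*

The third turns the polynomial error into a negligible one. Let $\pi=\nu_{\rm up}+(1+\delta)w\nu_{\rm lo}$, and note that $\pi\le\nu'$.

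**Lemma B.4.** *There is a measure $\Gamma\ge\delta wG'$ on $[\mu_-,c_2]$ such that $H(\rho_\pi,\rho_\Gamma)$ is negligible.*

The fourth realizes $\Lambda=\nu'-\pi+\Gamma$ without changing the number of labels.

**Lemma B.5.** *The means in $\nu'$ can be replaced by independent random means in $[\mu_-,c_2]$ so that the law of the multiset of Poisson counts changes by $o(1)$ in total variation. The expected number of new means equal to any given $\xi$ is at least $\Lambda\{\xi\}/2-1$.*

**Completing the proof.** Let $\tau'$ be any test of level $e^{-\lambda/\sqrt K}$. Given a count for label $0$ and a multiset of $L$ other counts, assign the multiset to $[L]$ uniformly at random. List all the occurrences in uniformly random order, and let $E$ be the event that $\tau'$ stops within the list. When the counts are independent Poisson variables, the list is an i.i.d. sample of Poisson length from a random relabeling of the normalized means.

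We compare three models for fresh counts $X_j$.

- Model 1 uses the means $\mu_0,\dots,\mu_L$.
- Model 2 makes the replacement of Lemma B.5. Thus $\mathbb P_1(E)\le\mathbb P_2(E)+o(1)$.
- Model 3 also changes $\mu_0$ to $\max\{\mu_0,c_2\}$, and changes each $\mu_j$ with $j\in J$ to its atom $\xi_j$ from Lemma B.2(1).

Every realization of Model 3 is a null, so $\mathbb P_3(E)\le e^{-\lambda/\sqrt K}$. It remains to bound the likelihood ratio of Model 2 to Model 3, given the random means.

For $j\in J$, let $M_j=G'\{\xi_j\}$ and $D_j=d(\mu_j,\xi_j)\ge u^2$. By (6), Fact A.1(c) and Lemma B.2(1),
$$(K-o(1))D_j\le S(Y_j)+\log^+M_j.\tag{10}$$
Set $m_j=\lfloor\Lambda\{\xi_j\}/Q\rfloor$. Since $\Lambda\ge\delta wG'$, inequality (9) gives
$$\log(m_j+1)\ge\log^+M_j-(8s+o(1))D_j.\tag{11}$$
By Lemma B.5 and Fact A.1(a), with probability $1-o(1)$ there are at least $Rm_j$ new means at $\xi_j$ for every $j\in J$. We can then give each $j\in J$ its own set of $m_j$ companion labels with mean $\xi_j$, all these sets being disjoint.

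Shuffle each $X_j$ with the counts of its companions, which does not affect $E$. The likelihood ratio of this group is the average of $\mathrm{Po}_{\mu_j}/\mathrm{Po}_{\xi_j}$ over its $m_j+1$ counts. Under Model 2, with probability at least $1-3/Q$, the companions contribute at most $Q$ to this average and $|\sqrt{X_j}-\sqrt{\mu_j}|\le\sqrt{\log Q}$. The log ratio at $X_j$ is then at most $d(X_j,\xi_j)=(1+o(1))D_j$. By (10), (11) and $1+8s<K$, the group's log likelihood ratio is at most
$$\log(2Q)+\big((1+8s+o(1))D_j-\log^+M_j\big)_+\le\log(2Q)+\frac{1+8s+o(1)}K\,S(Y_j).$$

The log likelihood ratio of label $0$ is at most $d_-(X_0,c_2)$. By (6), (8) and Fact A.1(a,d), this is at most $d_-(Y_0/K,c)+o(\lambda)$ with probability $1-o(1)$.

Sum these bounds and use (8). With probability $1-o(1)$ under Model 2, the total log likelihood ratio is at most $(1+8s+o(1))\lambda/K$. Since $1+8s<\sqrt K$,
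$$\mathbb P_1(E)\le o(1)+\exp\Big(\frac{1+8s+o(1)}K\lambda-\frac\lambda{\sqrt K}\Big)=o(1).$$
In Model 1 the list has length $(1+o(1))n$ in probability. This proves (5). ∎

### B.2 Proof of Auxiliary Lemmas

#### B.2.1 Proof of Lemma B.2

Applying (7) to $[1,\infty)$ shows that $\int\min\{\mu,1\}\,dG\le e^{Q/2}$, and the same bound holds for $\nu$. Both measures therefore have mass at most $e^{3Q/2}$ on $[e^{-Q},\infty)$. Let
$$\mathcal Y=\{y\ge2:\ \sqrt{y/K}\ge\sqrt c-Q/2\}.$$
Means below $\mu_-$ contribute at most $3e^{-Q/2}$ to $\rho^K_G(\mathcal Y)$ and to $\rho^K_\nu(\mathcal Y)$. For $\mu<e^{-Q}$ this follows from $\mathrm{Po}_{K\mu}([2,\infty))\le2\mu^2$, and for the other means it follows from Fact A.1(a).

Cut $[\mu_-,c]$ along a geometric grid of ratio $1+1/(Q(1+\sqrt c))$. This gives polynomially many pieces, because the logarithmic length of the interval is $O(Q/\sqrt c)$ if $\sqrt c\ge2Q$ and $O(Q)$ otherwise. On each piece, Carathéodory's theorem replaces $G$ by a measure with $O(Q)$ atoms and the same moments of orders $0,\dots,\lceil Q\rceil$. Let $G'$ be the sum of these measures.

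The norms of the Charlier polynomials give $\|\partial_v^r\mathrm{Po}_v\|_1\le\sqrt{r!/v^r}$. By Taylor's theorem, the replacement changes $\rho^K$ by at most $2e^{2Q}(\sqrt2/Q)^Q$ in $\ell_1$. Hence
$$\sum_{y\in\mathcal Y}|\rho^K_G(y)-\rho^K_{G'}(y)|\le e^{-Q/3}.\tag{12}$$

*Parts 1 and 2.* We have $\rho^K_G([Y_j,\infty))\ge e^{-S(Y_j)}/\ell_k$. This exceeds $2e^{-Q/3}$ by (8) and $\lambda\le\sqrt Q$. By (12), at least half of this lower bound holds for $G'$. The pigeonhole principle and Fact A.1(a) now give part 1. Part 1 implies $\sqrt{Y_j/K}\le\sqrt c+2\sqrt Q$ for all $j\in[L]$. Applying (6) to the largest mean completes part 2.

*Part 3.* Put $F=\rho^K_{\nu'}$ and $F'=\rho^K_{G'}$. By (7), (12) and $|J|\le R$, every interval $I\subset\mathcal Y$ satisfies $|\sqrt{F(I)}-\sqrt{F'(I)}|\le4\sqrt Q$.

For each $v>0$, the function $y!\,(F-vF')(y)$ is an exponential sum with polynomially many negative coefficients. By Fact A.3, it vanishes identically or has polynomially many zeros. Use the thresholds $v=1\pm2^{-i}$ for $1\le i\le\lceil2Q\rceil$. They cut $\mathcal Y$ into polynomially many intervals, on each of which $F/F'$ crosses no threshold.

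On such an interval $I$, there are three possibilities: $|F/F'-1|\le4^{-Q}$; or $F/F'-1$ keeps its sign and varies by a factor of at most $2$; or $F/F'$ stays above $3/2$ or below $1/2$. In every case,
$$\sum_{y\in I}(\sqrt{F}-\sqrt{F'})^2\le C\big(\sqrt{F(I)}-\sqrt{F'(I)}\big)^2+16^{-Q}F'(I).$$
So the Hellinger distance between $F$ and $F'$ on $\mathcal Y$ is polynomial.

A $\mathrm{Po}_{K\mu}$ count can be thinned into independent counts with means $\mu$, $s\mu$, $s\mu$ and a remainder. Output the first count if the next $r$ counts all reach $\lfloor sc_2\rfloor$. This sub-Markov kernel maps $\rho^K_A$ to $\rho_{w^rA}$.

The mass that the kernel retains from outside $\mathcal Y$ is negligible. Indeed, it retains no input below $2$. If $\sqrt\mu\le\sqrt c-Q/4$, it retains the input with probability at most $e^{-sQ^2/16}$. Otherwise the input violates the second condition defining $\mathcal Y$ with probability at most $e^{-Q^2/16}$. Contraction of $H$ completes the proof. ∎

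#### B.2.2 Proof of Lemma B.3

Assume $\nu_{\rm up}\ne0$, so that $|J|=R$. Let $Ky$ be the $R$-th largest of $Y_1,\dots,Y_L$. By (6), every $\mu$ in $\nu_{\rm up}$ satisfies $\sqrt y\ge\sqrt\mu-2\sqrt{\log Q}$. Since $S$ is nondecreasing, (8) gives $S(Ky)\le2\lambda/R=o(u^2)$. Lemma B.2(1) then provides an atom $\xi$ of mass $M$ with
$$\log M\ge K\,d(y,\xi)-o(u^2).\tag{13}$$

Fewer than $R$ counts exceed $Ky$, so $\rho^K_\nu((Ky,\infty))$ is polynomial. Let $\mu$ be the $m$-th largest mean in $\nu_{\rm up}$, and put $v=(y-\mu)_+$. Then $m\,\mathrm{Po}_{K\mu}([Ky+1,\infty))$ is polynomial, and Fact A.1(b) yields
$$\log m\le K\,d(\mu+v,\mu)+O(\log Q).\tag{14}$$
Here the step from $Ky$ to $Ky+1$ costs $O(\log Q)$ because $y/\mu$ is polynomial. If $Ky+1\le K\mu$, the tail is at least a constant and (14) is immediate.

Let $D=d(\mu,\xi)\ge u^2$ and $\kappa=\log(\mu/\xi)$. We use the identity
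$$d(x,\xi)-d(x,\mu)=D+(x-\mu)\kappa,\tag{15}$$
whose left side equals $\log(\mathrm{Po}_\mu(x)/\mathrm{Po}_\xi(x))$ at integers $x$. Combine (13) and (14), using (15) if $y\ge\mu$ and Fact A.1(c) otherwise. This gives
$$\log(M/m)\ge(K-o(1))D+Kv\kappa.$$

Define $z$ by $\sqrt{\mu+z}=\sqrt\mu+\sqrt{\log(1/\delta)}$, and put $\bar x=\mu+Kv+z$. By convexity,
$$d(\bar x,\mu)\ge K\,d(\mu+v,\mu)+\log(1/\delta).$$
Together with (14), this shows that $m\,\mathrm{Po}_\mu((\bar x,\infty))$ is negligible.

By (15) and Fact A.1(c), $z\kappa\le d(\mu+z,\xi)-D=o(D)$. For $x\le\bar x$, (9) and (15) therefore give
$$\log\frac{m\,\mathrm{Po}_\mu(x)}{Mw(\xi)\,\mathrm{Po}_\xi(x)}\le-(K-1-8s-o(1))D.$$
Hence $m\,\mathrm{Po}_\mu\prec\rho_{wG'}$, uniformly in $m$. Since $\sum_{m\le e^{2Q}}1/m$ is polynomial, summing over ranks gives $\rho_{\nu_{\rm up}}\prec\rho_{wG'}$.

Finally, by (4) and Lemma B.2(3), $\rho_{wG'}$ is at most $2\rho_{w\nu'}$ plus a measure of polynomial mass. The lemma follows. ∎

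#### B.2.3 Proof of Lemma B.4

Let $\pi_0=\pi-\delta w\nu'=(1-\delta w)\nu_{\rm up}+w\nu_{\rm lo}$. It suffices to find $\Gamma_0$ on $[\mu_-,c_2]$ with $H(\rho_{\pi_0},\rho_{\Gamma_0})$ negligible. Then $\Gamma=\Gamma_0+\delta wG'$ works, by subadditivity and Lemma B.2(3). If $\pi_0$ has no atom above $c_2$, take $\Gamma_0=\pi_0$. From now on, assume that it has one.

**Projection.** Put $\rho=\rho_{\pi_0}$. Let $\Gamma_0$ minimize
$$\Phi=\sum_x\frac{(\rho-\rho_{\Gamma_0})^2}{\rho+\rho_{\Gamma_0}}\ \ge H^2(\rho,\rho_{\Gamma_0})$$
over finite measures on $[\mu_-,c_2]$. A minimizer exists because sublevel sets have bounded mass and $\Phi$ is weakly lower semicontinuous. Define
$$f=\frac{4\rho^2}{(\rho+\rho_{\Gamma_0})^2}-1=\frac{(\rho-\rho_{\Gamma_0})(3\rho+\rho_{\Gamma_0})}{(\rho+\rho_{\Gamma_0})^2}\in[-1,3],\qquad h(\mu)=\sum_xf(x)\,\mathrm{Po}_\mu(x).$$
Adding an atom to $\Gamma_0$ shows that $h\le0$ on $[\mu_-,c_2]$. Rescaling $\Gamma_0$ shows that $\int h\,d\Gamma_0=0$. It follows that
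$$\int h\,d\pi_0=\sum_xf\,(\rho-\rho_{\Gamma_0})\ge\Phi,\qquad\sum_xf^2\rho\le9\Phi.\tag{16}$$

**The function $h$ is nonnegative above $c_2$.** Since $\pi_0$ has an atom above $c_2$, we have $f(x)\to3$, so $h(\mu)>0$ for large $\mu$. The measure $\Gamma_0$ is carried by the zeros of the entire function $h$, so it has finitely many atoms. Let $Z$ be twice their number, minus one if $\mu_-$ is among them.

The exponential sum $x!\,(\rho-\rho_{\Gamma_0})(x)$ has negative coefficients only at these atoms, and no base below $\mu_-$. Its coefficients thus have at most $Z$ sign changes. By Fact A.3, so does the sequence $f$, and $h$ has at most $Z$ positive zeros.

Suppose $h(t)<0$ for some $t>c_2$. Each interior atom is at least a double zero of $h$. An atom at $\mu_-$ is a zero. An atom at $c_2$ forces two zeros in $[c_2,t)$, with multiplicity. There is also a zero beyond $t$. This makes $Z+1$ zeros, a contradiction.

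**Bounding $\Phi$.** The density $\zeta$ of $w^2\nu'$ with respect to $\pi_0$ is $w^2/(1-\delta w)$ above $c_1$, and it is negligible elsewhere. Hence $\zeta\le\zeta(c_2)$ on $[\mu_-,c_2]$, where $h\le0$, and $\zeta\ge\zeta(c_2)$ above $c_2$, where $h\ge0$. As $\zeta(c_2)\ge1/9$, (16) gives $\int hw^2\,d\nu'\ge\Phi/9$. Also $\int hw^2\,dG'\le0$. By the Cauchy–Schwarz inequality,
$$\frac\Phi9\le\sum_xf\,(\rho_{w^2\nu'}-\rho_{w^2G'})\le H(\rho_{w^2\nu'},\rho_{w^2G'})\Big(2\sum_xf^2(\rho_{w^2\nu'}+\rho_{w^2G'})\Big)^{1/2}.$$

The first factor is polynomial. For the second, recall that $w$ is negligible on $[0,c_1]$, and note that $\rho_{w\nu'}\le2\rho$. Lemma B.3 then gives $\rho_{w^2\nu'}\prec\rho$, while (4) and Lemma B.2(3) give $\rho_{w^2G'}\prec\rho$. By (16), the right side is a negligible multiple of $\sqrt{1+\Phi}$. Therefore $\Phi$ is negligible. ∎

#### B.2.4 Proof of Lemma B.5

If $\nu'=0$, then $|\Lambda|$ is negligible and there is nothing to prove. Otherwise put $\rho=\rho_{\nu'}$. Lemmas B.3 and B.4, with (4), show that $\rho_\pi+\rho_\Gamma\prec\rho$ and that $H(\rho,\rho_\Lambda)$ is negligible. In particular, each of $\rho$ and $\rho_\Lambda$ is at most twice the other, up to negligible mass.

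**Cells.** Cover $\{x\ge0:|\sqrt x-\sqrt c|\le2Q\}$ by consecutive integer intervals $C_0,C_1,\dots$ of common length $\max\{1,\lfloor\sqrt c/Q^{10}\rfloor\}$. A count with mean in $[\mu_-,\mu_+]$ misses the cells with probability at most $2e^{-Q^2}$. We may therefore ignore the event that any count misses them.

If the length is $1$, then $\mu_+$ and the number of cells are polynomial. Otherwise there are $O(Q^{11})$ cells, and $|\log(\mu/(x+1))|=O(Q/\sqrt c)$ throughout them. In that case each $\mathrm{Po}_\mu$ is constant on two adjacent cells up to a factor $1+O(Q^{-9})$.

For $i\ge1$, let $x_i=\min C_i$ and $r_i=1+\rho(C_i)$. Let $\eta_i(\mu)$ be the probability that $\mathbf 1\{X\ge x_i\}\ne\mathbf 1\{\mu\ge x_i\}$ for $X\sim\mathrm{Po}_\mu$. The preceding estimates and the unimodality of $\mathrm{Po}_\mu$ give, for $\mu\in[\mu_-,\mu_+]$,
$$\mathrm{Po}_\mu(C_i)\le Q^{O(1)}\mathrm{Po}_\mu(C_{i-1}),\qquad\eta_i(\mu)\le Q^{O(1)}\mathrm{Po}_\mu(C_i)+2e^{-Q^2}.\tag{17}$$

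**Matching the tails.** Since $|\rho-\rho_\Lambda|\prec\rho_\Lambda$, there is a negligible $\delta'$ such that the set $\{|\rho-\rho_\Lambda|>\delta'\rho_\Lambda\}$ carries negligible $|\rho-\rho_\Lambda|$-mass. Let $\varphi=0$ on that set and $\varphi=\rho/\rho_\Lambda-1$ elsewhere. Then $|\varphi|\le\delta'$, and $\sum\varphi^2\rho_\Lambda\le CH^2(\rho,\rho_\Lambda)$ is negligible.

Define $\tilde\Lambda(d\mu)=(1+\mathbb E_{\mathrm{Po}_\mu}\varphi)\,\Lambda(d\mu)$. For every set $I$ of integers,
$$\rho(I)-\rho_{\tilde\Lambda}(I)=\int\mathrm{Cov}_{\mathrm{Po}_\mu}(\varphi,\mathbf 1_I)\,d\Lambda+\text{negligible}.$$
Taking $I$ to be all integers shows that $|\tilde\Lambda|-|\nu'|$ is negligible. Rescale $\tilde\Lambda$ so that the two masses agree, which changes it by negligible mass. By Jensen's inequality, $H(\rho,\rho_{\tilde\Lambda})$ is negligible. The Cauchy–Schwarz inequality and (17) give
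$$\big|(\rho-\rho_{\tilde\Lambda})([x_i,\infty))\big|\le\text{negligible}\cdot\sqrt{r_i}.\tag{18}$$

**Moving labels.** Let $A=(\nu'-\tilde\Lambda)_+$ and $B=(\tilde\Lambda-\nu')_+$. These measures have equal mass, and $\rho_{A+B}\prec\rho$. Move each label independently with probability $(dA/d\nu')(\mu_j)$, drawing its new mean from the monotone coupling of $A$ and $B$. The expected counting measure of the new means is $\tilde\Lambda\ge\Lambda/2$. This proves the second assertion of the lemma.

Couple the old and new counts so that unmoved labels have the same count in both. Let $D_i$ be the old minus the new number of counts that are at least $x_i$. It is a sum of independent variables in $\{-1,0,1\}$, and its mean is bounded by (18).

The monotone coupling carries mass $|(A-B)([x_i,\infty))|$ across $x_i$. This mass is at most $|\mathbb ED_i|+\int\eta_i\,d(A+B)$. Hence
$$\mathrm{Var}\,D_i\le|\mathbb ED_i|+2\int\eta_i\,d(A+B).$$
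By (17) and (18), $\mathbb E|D_i|$ is a negligible multiple of $\sqrt{r_i}$.

**Cell totals.** Condition on the set of moved labels and on their old and new counts. Let $U$ be the vector of cell totals of the unmoved labels, and put
$$o_i=\sum_{j\text{ unmoved}}\min\{\mathrm{Po}_{\mu_j}(C_{i-1}),\mathrm{Po}_{\mu_j}(C_i)\}.$$
By $\rho_A\prec\rho$, Markov's inequality and (17), we have $1+o_i\ge r_i/Q^{O(1)}$ for all $i$, except with negligible probability.

Represent each unmoved count so that, with probability twice its term in $o_i$, a fair coin chooses between $C_{i-1}$ and $C_i$. If $Z$ coins are tossed, shifting their sum by one costs at most $(1+Z)^{-1/2}$ in total variation. Also $\mathbb E(1+Z)^{-1}\le\min\{1,1/\mathbb EZ\}$. With $\mathbf e_i$ the unit vectors, it follows that
$$\mathrm{TV}(U,U+\mathbf e_i-\mathbf e_{i-1})\le C(1+o_i)^{-1/2}.$$
The old and new cell totals differ by $\sum_iD_i(\mathbf e_i-\mathbf e_{i-1})$. By the triangle inequality and the bound on $\mathbb E|D_i|$, their laws are at negligible distance.

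**Positions within cells.** This step is needed only when the cells have length greater than $1$. Consider either model. Its counts are independent, with laws $F_j$ that are Poisson or mixtures of Poisson laws. Put $\bar F=\sum_jF_j$.

Condition on the cell of every label, and let $\mathcal A$ be the set of labels in a given cell $I$. The laws $F_j(\cdot\mid I)$ are uniform up to a factor $1+O(Q^{-9})$. By Fact A.4, the multiset of their positions is within $O(Q^{-18})$ in total variation of $|\mathcal A|$ i.i.d. draws from their average.

Replacing this average by $\bar F(\cdot\mid I)$ costs at most $\|\sum_{j\in\mathcal A}\psi_j\|^2/|\mathcal A|$ in relative entropy. Here $\psi_j=F_j(\cdot\mid I)/\bar F(\cdot\mid I)-1$ has norm $O(Q^{-9})$ in $L^2(\bar F(\cdot\mid I))$. Since $\sum_jF_j(I)\psi_j=0$, independence gives
$$\mathbb E\Big\|\sum_{j\in\mathcal A}\psi_j\Big\|^2=O(Q^{-18})\,\bar F(I).$$
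So the expected cost on the event $|\mathcal A|\ge\bar F(I)/2$ is $O(Q^{-18})$. The complementary event has probability at most $4/\bar F(I)$, and the cost there is $O(Q^{-18})\bar F(I)$.

Summing over the $O(Q^{11})$ cells shows that each model is within $o(1)$ of the following experiment: draw its cell totals, then fill each cell with i.i.d. draws from $\bar F(\cdot\mid I)$. The cell totals of the two models have already been compared. The two choices of $\bar F$ are $\rho$ and $\rho_{\tilde\Lambda}$. By (4), exchanging them costs at most $4H^2(\rho,\rho_{\tilde\Lambda})$ in expected squared Hellinger distance, which is negligible. ∎

## Appendix C Proofs of Proposition 3.3 and Corollary 3.2

**Lower bound.** For $q\in\mathcal N$, Wald's identity and data processing give the standard bound $\mathbb E_p[\tau']\,\mathrm{KL}(p\|q)\ge\ell$ for every level-$\alpha$ test (see [3]). Obtain $q$ from $p$ by raising $p[0]$ to $b$ and normalizing. Then
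$$\mathrm{KL}(p\|q)=\log(1+\Delta)+a\log(a/b)\le\Delta^2/b.$$
The same argument applies to every relabeling of $p$.

**Upper bound.** Put $v=\sqrt b-\sqrt a\ge\Delta/(2\sqrt b)$. In round $i$, read two fresh batches whose sizes are Poisson with mean $n_i=Ci(\ell+\log\min\{L,1/b\})/v^2$. Let $\hat\jmath$ be the most frequent label of $[L]$ in the first batch. Stop if the second-batch counts satisfy
$$\sqrt{Y'_{\hat\jmath}}-\sqrt{Y'_0}>2\sqrt{\ell+2i}.$$
By Fact A.1(a), the level is at most $\sum_i2e^{-\ell-2i}\le\alpha$.

Under $p$, pack the labels with $\sqrt{p[j]}\le\sqrt a+v/4$ into at most $\min\{L,33/b\}$ groups, each of probability at most $(\sqrt a+v/4)^2$. Compare each group's count, and the count of a mode, with $n_i(\sqrt a+v/2)^2$. Fact A.1(a) shows that $\sqrt{p[\hat\jmath]}>\sqrt a+v/4$ with probability at least $3/4$. In that case the round stops with probability at least $3/4$. The expected number of labels read is therefore $O(n_1)$. ∎

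**Corollary 3.2.** Since $b\log(1/b)\le1$, the proposition gives $T^*\le C\ell/\Delta^2$. Hence $\log\log(16T^*)\le C(\log\log(16/\Delta)+\log(2+\ell))$. Parts 1 and 2 now follow from Theorem 3.1.

For part 3, the standard bound above gives the lower bound $\ell/I(p)$. Let $q^*$ attain $I(p)$. By convexity of $\mathcal N$, the ratio $p/q^*$ has mean at most $1$ under every null. Run the product of these ratios for each of the $L!$ relabelings, with threshold $L!/\alpha$. Wald's identity gives $T^*\le(\ell+O(1))/I(p)$, and part 1 completes the proof. ∎

## Appendix D Proof of Proposition 3.4

Let $\Delta_i=e^{-i^2}$. Let $p_i$ put masses $(1-\Delta_i)/2$ and $(1+\Delta_i)/2$ on labels $0$ and $1$, and let $q$ be uniform on these two labels. Then $\mathrm{KL}(p_i\|q)\le\Delta_i^2$.

Suppose that $\mathbb E_{p_i}[\tau']\le(\log i)/(32\Delta_i^2)$ for all large $i$, and put $n_i=\lceil(\log i)/(4\Delta_i^2)\rceil$. Markov's inequality gives $\mathbb P_{p_i}(\tau'\le n_i)\ge7/8$. Pinsker's inequality gives $\mathbb P_{p_i}(\tau'\le n_{i-1})\le\alpha+o(1)\le5/8$.

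The event $\{n_{i-1}<\tau'\le n_i\}$ thus has probability at least $1/4$ under $p_i$. By data processing, its probability under $q$ is at least $e^{-4n_i\Delta_i^2}/16\ge c_0/i$. These events are disjoint, so this is impossible.

Hence $\mathbb E_{p_i}[\tau']>\log\log(1/\Delta_i)/(64\Delta_i^2)$ for infinitely many $i$. By Proposition 3.3, $T^*(p_i,\alpha)$ is of order $\ell/\Delta_i^2$, and the claim follows. ∎

## Appendix E Proof of Proposition 3.5

For $p^{(m)}$ we have $a=1/(L+m+2)$ and $b=3a$.

**Part 1.** Let $q$ be uniform. The likelihood ratios of two distinct relabelings of $p^{(1)}$ have inner product at most $1$ under $q$, and each has squared norm at most $1+4/L$. The mixture over relabelings of $n$ observations is therefore within $\chi^2$-divergence $e^{4n/L}/L$ of $q^{\otimes n}$. For $n=\lfloor(L\log L)/8\rfloor$, every level-$\alpha$ test stops by time $n$ with probability at most $1/2+o(1)$ under this mixture. Finally, Fact A.1(a) gives $I(p)\ge(\sqrt b-\sqrt a)^2/2\ge c_0/L$.

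**Part 2.** By (1) and Theorem 3.1, it suffices to prove $T^*(p^{(m)},1/2)\le CL$. Read a Poisson number of labels with mean $1/a$, and let $X_j$ be their counts. Let $f$ be the cubic polynomial whose mean under $\mathrm{Po}_\mu$ is $(\mu-1)^2(\mu-3/2)$.

Under $p^{(m)}$, the sum $\sum_{j\in[L]}f(X_j)$ has mean at least $m/2$. Under any null with $q[0]\le3a/2$, its mean is at most $0$. Its variance is $O(L)$ in both cases. The threshold $m/4$ therefore separates these cases with error $O(L^{-1/2})$.

If the sum exceeds $m/4$, run a one-sided likelihood ratio test of $q[0]\ge3a/2$ against $q[0]=a$ at level $1/4$. This takes $O(L)$ expected steps. Otherwise run the test of Appendix C at level $1/4$, which takes $O(L\log L)$ expected steps. The overall level is at most $1/4+O(L^{-1/2})$, and the expected time is $O(L)$.

**Part 3.** Relabel $p^{(m)}$ uniformly at random, and call labels of weight $2$ or $3$ heavy. Suppose label $j$ has appeared $x$ times. Swapping a heavy weight at $j$ with the weight of a light label multiplies the likelihood by at least $3^{-x}$. Counting these swaps shows that the posterior probability that $j$ is heavy is at most $3^xm/(L-m)$.

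While all counts in $[L]$ are below $(\log L)/10$, each label's predictive probability is therefore at most $a(1+L^{-1/8})$. Adding mass $aL^{-1/8}$ to label $0$ and normalizing turns the predictive law into a null. Thus $W_t(1+aL^{-1/8})^{-t}$ is a supermartingale under the mixture until some count in $[L]$ reaches $(\log L)/10$.

Take $n=\lfloor e^{-20}L\log L\rfloor$. By Fact A.1(a) and a union bound, such a count occurs by time $n$ with probability $o(1)$. Ville's inequality then bounds the probability of stopping by time $n$ by
$$\alpha(1+aL^{-1/8})^n+o(1)\le\tfrac12+o(1).$$
The expected stopping time, averaged over relabelings, is therefore at least $n/4$ for large $L$. ∎
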